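\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Sing}{\mathcal{S}}
\newcommand{\Gb}{\Gamma_\beta}
\newcommand{\Gsl}{\Gamma_{\mathrm{sl}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title[The inverse Robin problem for the regularized Glen law]{The Bayesian approach to the inverse Robin problem for the regularized Glen law in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

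\begin{abstract}
We study the recovery of the basal friction coefficient of a glacier from surface velocities in the three-dimensional nonlinear Stokes model used to initialise ice sheet simulations: the regularized Glen law with exponent $1\le n<5$, and linear sliding on a known smooth bed. We assume that the hardness of the ice is known and analytic, and that the velocity is observed on an analytic stress-free patch of the surface, which may be arbitrarily small. With no smallness or regularity hypothesis on the flow, we prove that these data determine the velocity, the pressure and the basal drag, and hence the coefficient wherever the ice slides. Suppose that the forcing produces some sliding. Then for almost every coefficient under a Mat\'ern measure the ice slides on a dense set, so that the coefficient is determined on the whole bed. Moreover, for rescaled Gaussian priors the posterior mean converges to the ground truth. The rate is logarithmic for Sobolev coefficients, on compact sets where the true flow is regular and slides. It is algebraic on the whole bed when the bed and the coefficient are analytic. A main step is to show that the singular set of the flow has length zero, up to the bed and the observed surface.
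\end{abstract}

\maketitle

\section{Introduction}

The friction beneath an ice sheet controls how fast the ice reaches the ocean, and it cannot be measured at scale. It is inferred from the velocity of the surface, which is an inverse Robin problem \cite{AG}. Large-scale inversions treat the ice as a three-dimensional shear-thinning fluid obeying a regularized form of Glen's law. The bed is impermeable, and the unknown coefficient $\beta$ relates the tangential stress to the sliding velocity, see \cite{Petra,Isaac,Alger}. In this paper we ask whether the data determine $\beta$ in this model, and whether the Bayesian method finds it.

The resolving power of surface data has been studied in glaciology by numerical and perturbative methods, see for example \cite{GR}. The rigorous theory concerns simpler equations. For the Laplace equation, the Robin coefficient depends on the data with a logarithmic modulus \cite{ADR}, and with a H\"older modulus in an analytic setting \cite{HY}. Scalar problems with a nonlinear friction law or with the $p$-Laplacian are treated in \cite{BKOR,BE}. For Newtonian fluids, the unique continuation theorem of \cite{FL} leads to logarithmic stability on sets where the basal velocity stays away from zero \cite{BEG,BCD}, and the estimate of \cite{BCD} uses only the velocity and the traction.

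Our starting point is the work of Rasmussen, Seizilles, Girolami and Kazlauskaite \cite{RSGK}. Motivated by ice sheets, and building on \cite{GGV,MNP,Nickl}, they proved convergence of the posterior mean for the planar Laplace equation. Their rate is logarithmic for Sobolev coefficients and algebraic for analytic ones. They left the Stokes model open, already for constant viscosity, and identified the possible vanishing of the basal velocity as an obstacle. For Glen's law in three dimensions we are not aware of any earlier uniqueness theorem.

There are three difficulties. First, the difference of two flows solves an anisotropic Stokes system whose coefficients depend on both flows, and the Carleman estimates of \cite{FL,BCD} do not apply to it. Holmgren's theorem is not a substitute, since it fails for general nonlinear analytic systems \cite{Metivier}. Second, weak solutions in three dimensions are not known to be of class $C^1$. Interior partial regularity is classical \cite{FS}, while near the boundary one has Sobolev estimates \cite{BR} and stronger results in the plane \cite{MS}. Third, $\beta$ is invisible wherever the ice does not slide. On an impermeable bed, unique continuation does not exclude an open stagnant patch, because the pressure on it is unconstrained. This issue is raised for Newtonian fluids in \cite[Remark 1.6]{BCD}.

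Our results hold for Glen exponents $1\le n<5$, which include the values $3$ and $4$ used for ice. We assume that the hardness of the ice and the observed stress-free patch are analytic, and that the bed is smooth. The forcing can have any size.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The velocity on the patch determines the whole flow. Two bounded coefficients give the same data exactly when they agree wherever the ice slides (Theorem \ref{thm:unique}).
\item Unless the forcing produces no sliding at all, the coefficients that admit an open stagnant patch form a null set for the Mat\'ern measures. Every other $C^1$ coefficient is determined on the whole bed among continuous ones (Theorem \ref{thm:stagnant}).
\item Under the same proviso, both convergence regimes of \cite{RSGK} persist (Theorem \ref{thm:main}). For Sobolev coefficients the posterior mean converges at a logarithmic rate on compact sets where the true flow is regular and slides. For an analytic bed and coefficient it converges uniformly at an algebraic rate.
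\end{enumerate}

The proofs rest on a partial regularity theorem: the singular set of the flow has length zero, including on the bed and on the observed surface (Theorem \ref{thm:partial}). Such a set disconnects neither the ice nor the bed. We obtain it from tangential derivatives alone, by showing that blow-up limits have a one-dimensional strain rate. Analytic continuation around the singular set then gives (a). For (b) we perturb the coefficient next to the edge of a stagnant patch, and use a positivity property of the Stokeslet to show that the patch starts to move.

Several techniques are borrowed. The excess decay follows the blow-up method of \cite{EG87,FS}. Analyticity of regular solutions goes back to \cite{Morrey}, and we get uniform bounds by the parameter trick used in \cite{Angenent}. Smallness is propagated along chains of balls as in \cite{ARRV}, the use of analytic extension across the hidden boundary is from \cite{HY}, and the statistical argument follows \cite{MNP,Nickl,RSGK}.

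Section \ref{sec:robin} sets up the model and states the analytical results, which are proved in Appendices \ref{app:forward}--\ref{app:stability}. Section \ref{sec:bayes} describes the observations and the priors and states the convergence theorem, which is proved in Appendix \ref{app:consistency}.

We write $B_r(x)$ for a ball, $B_r=B_r(0)$, $x=(x',x_3)$, $\fint$ for an average and $\mathcal H^1$ for one-dimensional Hausdorff measure. The symmetric part of $\nabla u$ is $Du$. Constants $c,C>0$ may change from line to line and may always depend on the data in Assumption \ref{ass:domain}.

\section{The inverse Robin problem}\label{sec:robin}

\subsection{The nonlinear Stokes model}
The velocity $u$ and pressure $p$ of the ice in $\OO\subset\R^3$ satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
-\nabla\cdot\sigma=\rho g,\qquad \nabla\cdot u&=0&&\text{in }\OO,\\
\sigma\nu&=h&&\text{on }\Gamma_s,\\
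u\cdot\nu=0,\qquad(\sigma\nu)_{\tan}+\beta u&=0&&\text{on }\Gb.
\end{aligned}
\end{equation}
Here $\nu$ is the outer unit normal, $(\cdot)_{\tan}$ is the tangential part, and $\rho g\in\R^3$ is the weight per unit volume. The stress is given by the regularized Glen law
\begin{equation}\label{eq:glen}
\sigma=\eta(x)S(Du)-pI,\qquad S(E)=(\epsilon^2+|E|^2)^{\frac{q-2}{2}}E,\qquad q=1+\frac1n .
\end{equation}
The hardness $\eta$ is constant for isothermal ice, and $n=1$ is the Newtonian case. Up to normalisation, these are the equations of \cite[Section 2.1]{Alger}.

\begin{assumption}[Domain and data]\label{ass:domain}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\OO$ is a bounded connected Lipschitz domain. The sets $\Gamma_s,\Gb\subset\partial\OO$ are disjoint and relatively open, and they cover $\partial\OO$ up to a set of area zero. The bed $\Gb$ is the graph of a $C^\infty$ function over a nonempty connected open set $\Omega\Subset(-\pi,\pi)^2$.
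\item $h\in L^\infty(\Gamma_s)^3$, and $h=0$ on a relatively open set $\Gamma_a\subset\Gamma_s$ which is a real analytic surface. Measurements are taken on a nonempty open set $\Gamma\Subset\Gamma_a$.
\item $\epsilon>0$ and $1\le n<5$, so that $6/5<q\le2$. The function $\eta$ is positive and real analytic near $\overline\OO$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. We put $\OO^*=\OO\cup\Gamma_a\cup\Gb$ and $q'=q/(q-1)$. Let $\mathcal Y$ be the space of fields $\varphi\in W^{1,q}(\OO)^3$ with $\varphi\cdot\nu=0$ on $\Gb$ and
\[
\|\varphi\|:=\|\varphi\|_{W^{1,q}(\OO)}+\|\varphi\|_{L^2(\Gb)}<\infty,
\]
and let $\mathcal X$ be its divergence-free subspace. A weak solution is a pair $(u,p)\in\mathcal X\times L^{q'}(\OO)$ with
\begin{equation}\label{eq:weak}
\int_\OO\sigma:D\varphi+\int_{\Gb}\beta u\cdot\varphi=\int_\OO\rho g\cdot\varphi+\int_{\Gamma_s}h\cdot\varphi\qquad\text{for all }\varphi\in\mathcal Y.
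\end{equation}

We call $\beta\in L^\infty(\Gb)$ admissible if it has a positive lower bound. Functions on the torus $\T^2=[-\pi,\pi)^2$ are regarded as functions on the bed through $x\mapsto x'$. As in \cite{RSGK} we fix $m_\beta\ge0$ and parametrise
\[
\beta(\theta)=m_\beta+e^\theta,\qquad\theta\in\Theta:=C^1(\T^2),\qquad\GG(\theta):=u_\theta|_\Gamma,
\]
where $(u_\theta,p_\theta)$ is the solution for $\beta(\theta)$. The regularization sets are
\begin{align*}
\RR_1(M)&=\{\theta\in\Theta:\|\theta\|_{C^1}\le M\},\\
\RR_2(M)&=\{\theta\in\RR_1(M):\theta\text{ extends holomorphically to }|\operatorname{Im}z|<1/M\text{ with }|\theta|\le M\}.
\end{align*}

\begin{lemma}[Forward map]\label{lem:forward}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every admissible $\beta\ge m>0$ has a unique weak solution, and $\|u\|+\|p\|_{L^{q'}}\le C(m)$.
\item The solutions for $\beta_1,\beta_2\ge m$ satisfy $\|u_1-u_2\|\le C(m)\|\beta_1-\beta_2\|_{L^\infty}$.
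\item For $\theta_1,\theta_2\in\RR_1(M)$ we have $\|\GG(\theta_1)-\GG(\theta_2)\|_{L^2(\Gamma)}^2\le C(M)\|\theta_1-\theta_2\|_{L^\infty}$.
\end{enumerate}
\end{lemma}

A point of $\OO^*$ is \emph{regular} if $u$ is of class $C^1$ in a neighbourhood of it in $\overline\OO$. The other points of $\OO^*$ form the relatively closed \emph{singular set} $\Sing$, written $\Sing(\theta)$ when $\beta=\beta(\theta)$.

\begin{theorem}[Partial regularity]\label{thm:partial}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\theta\in\Theta$ we have $\mathcal H^1(\Sing(\theta))=0$, and near each regular point $(u_\theta,p_\theta)\in C^{1,\gamma}\times C^{0,\gamma}$ for some $\gamma>0$. In $\OO\cup\Gamma_a$ the same holds for every admissible $\beta$.
\item Let $\theta_0\in\RR_1(M)$ and let $K\subset\OO^*\setminus\Sing(\theta_0)$ be compact. There are $c,C,\gamma>0$ and a neighbourhood $K'$ of $K$ in $\overline\OO$ such that
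\[
\|u_\theta\|_{C^{1,\gamma}(K')}+\|p_\theta\|_{C^{0,\gamma}(K')}\le C
\]
for all $\theta\in\RR_1(M)$ with $\|u_\theta-u_{\theta_0}\|\le c$.
\end{enumerate}
\end{theorem}

\subsection{Identifiability and stability}
The first result describes exactly what the data determine.

\begin{theorem}[Identifiability]\label{thm:unique}
Let $(u_1,p_1)$ and $(u_2,p_2)$ be the weak solutions for admissible coefficients $\beta_1$ and $\beta_2$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $u_1=u_2$ on a subset of $\Gamma$ of positive area.
\item $u_1=u_2$ and $p_1=p_2$ in $\OO$, and $\beta_1u_1=\beta_2u_2$ on $\Gb$.
\item $\beta_1=\beta_2$ almost everywhere on $\{x\in\Gb:u_1(x)\ne0\}$.
\end{enumerate}
\end{theorem}

If the solution for one coefficient vanishes on the whole bed, then it is the solution for every coefficient, and $\GG$ is constant. We must therefore exclude this case.

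\begin{assumption}[Sliding]\label{ass:slide}
For one, and hence for every, admissible $\beta$, the velocity does not vanish identically on $\Gb$.
\end{assumption}

For example, this holds on a planar bed whenever the total force $|\OO|\rho g+\int_{\Gamma_s}h$ is not normal to the bed, as one sees by taking a constant $\varphi$ in \eqref{eq:weak}. Define the regular sliding set and the set of parameters with a stagnant patch by
\begin{align*}
\Gsl(\theta)&=\{x\in\Gb\setminus\Sing(\theta):u_\theta(x)\ne0\},\\
\ZZ&=\{\theta\in\Theta:u_\theta=0\text{ on some nonempty open subset of }\Gb\}.
\end{align*}
The set $\Gsl(\theta)$ is open. By Theorem \ref{thm:partial} it is dense in $\Gb$ exactly when $\theta\notin\ZZ$.

\begin{theorem}[Stagnant patches are exceptional]\label{thm:stagnant}
Let Assumption \ref{ass:slide} hold. Then $\ZZ$ is a null set for every Gaussian measure on $\Theta$ whose Cameron--Martin space contains $C^\infty(\T^2)$, and $H^\alpha(\T^2)\setminus\ZZ$ is a dense $G_\delta$ in $H^\alpha(\T^2)$ for every $\alpha>2$. If $\theta_0\notin\ZZ$, then $\beta(\theta_0)$ is the only continuous admissible coefficient on $\Gb$ with surface velocity $\GG(\theta_0)$.
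\end{theorem}

The surface velocity is not known to be bounded, so we measure the data in the truncated distance
\[
d_\GG(\theta,\theta_0)=\big\|\min\{1,|\GG(\theta)-\GG(\theta_0)|\}\big\|_{L^2(\Gamma)}.
\]

\begin{theorem}[Conditional stability]\label{thm:stability}
Let $\theta_0\in\RR_1(M)$ and write $d=d_\GG(\theta,\theta_0)$.
\begin{enumerate}[label=(\roman*)]
\item For every compact $K\subset\Gb\setminus\Sing(\theta_0)$ there are $C,\mu>0$ such that, for $\theta\in\RR_1(M)$ with $d$ sufficiently small,
\[
\|u_\theta-u_{\theta_0}\|_{L^\infty(K)}+\|\beta(\theta)u_\theta-\beta(\theta_0)u_{\theta_0}\|_{L^\infty(K)}\le C|\log d|^{-\mu}.
\]
If $K\subset\Gsl(\theta_0)$, the same bound holds for $\|\theta-\theta_0\|_{L^\infty(K)}$.
\item If $\theta_0\notin\ZZ$, then $\|\theta-\theta_0\|_{L^\infty(\Gb)}\to0$ as $d\to0$, uniformly over $\theta\in\RR_1(M)$.
\item Let Assumption \ref{ass:slide} hold, let $\Gb$ be analytic and let $\theta_0\in\RR_2(M)$. There are $C,\mu>0$ such that $\|\theta-\theta_0\|_{L^\infty(\Gb)}\le Cd^\mu$ for all $\theta\in\RR_2(M)$.
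\end{enumerate}
The constants may depend on $\theta_0$, $M$ and $K$.
\end{theorem}

\section{The Bayesian approach}\label{sec:bayes}

We use the random design model of \cite{Nickl,RSGK}. The data $D_N=(Y_i,X_i)_{i=1}^N$ are
\begin{equation}\label{eq:data}
Y_i=\GG(\theta)(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are uniform on $\Gamma$, the $\varepsilon_i$ are standard normal in $\R^3$, and all are independent. Their joint law is $P_\theta^N$. We define $\GG(\theta)(x)$ as the limit of the averages over $\Gamma\cap B_{1/k}(x)$ when this limit exists, and as $0$ otherwise. This makes it jointly measurable in $(\theta,x)$. For a prior $\Pi$ on $\Theta$, the posterior is
\[
\Pi(A\,|\,D_N)=\frac{\int_Ae^{\ell_N}\,d\Pi}{\int_\Theta e^{\ell_N}\,d\Pi},\qquad\ell_N(\theta)=-\frac12\sum_{i=1}^N|Y_i-\GG(\theta)(X_i)|^2.
\]

\subsection{Choice of prior}
Let $(\phi_k)_{k\in\mathbb Z^2}$ be the real trigonometric orthonormal basis of $L^2(\T^2)$, and let $\zeta_k$ be independent standard normal variables. For $j=1,2$ put
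\[
\tilde\theta_j=\sum_{k\in\mathbb Z^2}\zeta_kw_{k,j}\phi_k,\qquad w_{k,1}=(1+|k|^2)^{-\alpha/2},\qquad w_{k,2}=e^{-r|k|^m},
\]
where $\alpha>3$, $r>0$ and $m\in\{1,2\}$. The first series is of Mat\'ern type, and the second is of squared exponential type when $m=2$. Both belong to $\Theta$ almost surely, and Theorem \ref{thm:stagnant} applies to the law of $\tilde\theta_1$. Their Cameron--Martin spaces are
\[
\mathbb H_j=\Big\{\sum_kf_k\phi_k:\sum_kf_k^2w_{k,j}^{-2}<\infty\Big\}.
\]
Thus $\mathbb H_1=H^\alpha(\T^2)$, and any given analytic function on $\T^2$ lies in $\mathbb H_2$ if $m=1$ and $r$ is small enough. The prior $\Pi_j$ is the law of $\kappa_N\tilde\theta_j$, where
\begin{equation}\label{eq:rescale}
\kappa_N=N^{-a},\qquad\frac1{\alpha+2}<a<\frac12\quad\text{if }j=1,\qquad0<a<\frac12\quad\text{if }j=2.
\end{equation}
This rescaling is stronger than that of \cite{RSGK}. It allows us to work with the H\"older estimate in Lemma \ref{lem:forward}(iii).

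\subsection{Convergence of the posterior mean}
Let $\mathbb E_j[\,\cdot\,|D_N]$ denote the posterior expectation under $\Pi_j$. The means of $\theta$ and $\beta(\theta)$ exist in $C(\T^2)$, since $\ell_N\le0$ and $e^{\|\theta\|_\infty}$ is integrable under the prior by Fernique's theorem. We say that random variables $Z_N\ge0$ tend to zero with rate $r_N$ if $P_{\theta_0}^N(Z_N>Cr_N)\to0$ for some $C$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:domain} and \ref{ass:slide} hold, and let the data \eqref{eq:data} be generated by $\theta_0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\theta_0\in H^\alpha(\T^2)$, $\alpha>3$. For every compact $K\subset\Gsl(\theta_0)$ there is $\mu>0$ such that
\[
\|\mathbb E_1[\theta|D_N]-\theta_0\|_{L^\infty(K)}\to0\qquad\text{with rate }(\log N)^{-\mu}.
\]
If $\theta_0$ lies outside the exceptional set $\ZZ$, then $\Gsl(\theta_0)$ is dense and, in addition, $\|\mathbb E_1[\theta|D_N]-\theta_0\|_{L^\infty(\Gb)}\to0$ in $P_{\theta_0}^N$-probability.
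\item Let $\Gb$ be analytic and $\theta_0\in\mathbb H_2$. There is $\mu>0$ such that
\[
\|\mathbb E_2[\theta|D_N]-\theta_0\|_{L^\infty(\Gb)}\to0\qquad\text{with rate }N^{-\mu}.
\]
\end{enumerate}
The same statements hold for $\mathbb E_j[\beta(\theta)|D_N]-\beta(\theta_0)$.
\end{theorem}

The exponents $\mu$ may depend on $\theta_0$ and on the prior, and we do not claim that they are optimal.

\section{Conclusions}

Under Assumption \ref{ass:domain}, the velocity on one small patch of the surface determines the three-dimensional nonlinear flow and its basal drag. If the ice slides at all, the friction coefficient is generically identifiable on the whole bed, and Gaussian priors recover it as in Theorem \ref{thm:main}. This does not require the full regularity of the flow.

Our method uses $\epsilon>0$, because analyticity can fail where the strain rate vanishes if $\epsilon=0$. It also uses the analyticity of $\eta$ and of the observed patch. We do not know whether these hypotheses can be removed, or whether $\ZZ$ can be nonempty under Assumption \ref{ass:slide}. For Sobolev coefficients, a rate across the singular set and the zeros of the basal velocity also remains to be found.

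\appendix

\section{Forward regularity}\label{app:forward}

For $s\ge0$ and symmetric matrices $E$ put
\[
S_s(E)=(s^2+|E|^2)^{\frac{q-2}2}E,\qquad V_s(E)=(s^2+|E|^2)^{\frac{q-2}4}E,\qquad V=V_\epsilon.
\]
The following inequalities are standard, with constants depending only on $q$, see \cite{DE}:
\begin{equation}\label{eq:mono}
\begin{gathered}
(S_s(E)-S_s(F)):(E-F)\simeq|V_s(E)-V_s(F)|^2\simeq(s+|E|+|F|)^{q-2}|E-F|^2,\\
|S_s(E)-S_s(F)|\le C(s+|E|+|F|)^{q-2}|E-F|.
\end{gathered}
\end{equation}
For matrix fields, H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\|E-F\|_{L^q}^2\le C\big\|s+|E|+|F|\big\|_{L^q}^{2-q}\,\|V_s(E)-V_s(F)\|_{L^2}^2.
\end{equation}

We also use the \emph{linear theory} of Stokes systems with stress $\mathbb ADv-\pi I$, where $\mathbb A$ is symmetric and uniformly positive on symmetric matrices. On a smooth boundary one prescribes either the traction, or the normal velocity and the tangential traction. By Korn's inequality both problems are coercive, so they are elliptic and satisfy the complementing condition. If $\mathbb A\in C^{m,\gamma}$, $m\ge0$, and the data have the corresponding regularity, then weak solutions in $H^1\times L^2$ satisfy local Schauder estimates in $C^{m+1,\gamma}\times C^{m,\gamma}$ up to the boundary. See \cite{ADN}, and \cite{GM} for the freezing argument that gives the case $m=0$. By the usual difference quotient argument it follows that $C^{1,\gamma}\times C^{0,\gamma}$ solutions of \eqref{eq:model} with smooth coefficients are smooth, with local bounds depending only on that norm and on the data.

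\subsection{Global estimates}

\begin{proof}[Proof of Lemma \ref{lem:forward}(i) and (ii)]
A rigid motion that vanishes on $\Gb$ is zero. Hence Korn's inequality gives $\|\varphi\|\simeq\|D\varphi\|_{L^q}+\|\varphi\|_{L^2(\Gb)}$, and the functional
\[
\int_\OO\frac\eta q(\epsilon^2+|Du|^2)^{q/2}+\frac12\int_{\Gb}\beta|u|^2-\int_\OO\rho g\cdot u-\int_{\Gamma_s}h\cdot u
\]
is strictly convex and coercive on $\mathcal X$. Its minimiser is the unique $u$ satisfying \eqref{eq:weak} for $\varphi\in\mathcal X$, and testing with $u$ bounds $\|u\|$. The divergence has a bounded right inverse from $L^q(\OO)$ into the fields that vanish on $\Gb$: combine Bogovski\u\i's operator with one smooth field that has nonzero flux through $\Gamma_a$. This gives a unique pressure and its bound.

For (ii), test the difference of the two equations with $w=u_1-u_2$. By \eqref{eq:mono} and \eqref{eq:holder} we get $c\|w\|^2\le\|\beta_1-\beta_2\|_{L^\infty}\|u_2\|\,\|w\|$.
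\end{proof}

In the rest of this appendix $\beta=\beta(\theta)$ with $\theta\in\RR_1(M)$. The arguments in $\OO\cup\Gamma_a$ involve $\beta$ only through Lemma \ref{lem:forward}(i), so there they apply to every admissible $\beta$.

\begin{lemma}\label{lem:tangential}
Let $\xi$ be a smooth vector field tangent to $\partial\OO$, supported in a closed ball $B$ with $B\cap\overline\OO\subset\OO^*$. Then $\|\partial_\xi V(Du)\|_{L^2(\OO)}+\|\partial_\xi u\|\le C(M,\xi)$.
\end{lemma}

\begin{proof}
Let $F_t$ be the flow of $\xi$, and write $f^t=f\circ F_t$ and $J\varphi=(\varphi,\nabla\varphi)$. The Piola transform $\mathcal T_t\varphi=\det(\nabla F_t)(\nabla F_t)^{-1}\varphi^t$ preserves $\mathcal X$. It satisfies
\begin{equation}\label{eq:piola}
\mathcal T_t\varphi=(I+O(t))\varphi^t,\qquad J\mathcal T_t\varphi=(I+tL_t)(J\varphi)^t,
\end{equation}
with $L_t(x)$ smooth in $(t,x)$. For small $t>0$ put $w=\mathcal T_tu-u$, and test \eqref{eq:weak} with $\mathcal T_{-t}w-w$. This field vanishes on $\Gamma_s\setminus\Gamma_a$, and its $L^1$ norm is $O(t\|w\|)$. In the terms containing $\mathcal T_{-t}w$ we use \eqref{eq:piola} and change variables by $F_t$. Since $\eta$ and $\beta$ are Lipschitz, this gives
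\[
\int_\OO\eta\big(S(Du)^t-S(Du)\big):Dw+\int_{\Gb}\beta|w|^2\le Ct\|w\|.
\]
By \eqref{eq:piola}, $Dw=(Du)^t-Du+tR$, where $R$ is a linear expression in $(Ju)^t$ with smooth coefficients. Another change of variables gives
\[
\Big|\int_\OO\eta\big(S(Du)^t-S(Du)\big):R\Big|\le C\big(t+\|R^{-t}-R\|_{L^q}\big)\le C\big(t+\|(Ju)^t-Ju\|_{L^q}\big),
\]
and the right side is at most $C(t+\|w\|)$. Put $Q=\|V(Du)^t-V(Du)\|_{L^2}+\|w\|_{L^2(\Gb)}$. By \eqref{eq:mono} we have shown that $Q^2\le Ct(t+\|w\|)$. Korn's inequality and \eqref{eq:holder} give $\|w\|\le C(Q+t)$. Hence $Q+\|w\|\le Ct$, and also $\|u^t-u\|\le Ct$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forward}(iii)]
Since $q>6/5$, the trace maps $W^{1,q}(\OO)$ into $L^{4/3}(\partial\OO)$. By Lemma \ref{lem:tangential}, $u_\theta$ is bounded in $W^{1,4/3}_{\mathrm{loc}}(\Gamma_a)$, hence in $L^4(\Gamma)$. Now use (ii) and $\|f\|_{L^2}^2\le\|f\|_{L^{4/3}}\|f\|_{L^4}$.
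\end{proof}

\subsection{Blow-up sequences}\label{sub:blowup}
Write $\OO_r(x)=\OO\cap B_r(x)$. Let $x_k\in\overline\OO$ tend to $x_*\in\OO^*$, let $r_k\to0$, and use the variable $y=(x-x_k)/r_k$. Along a subsequence one of two cases occurs.

In the \emph{interior case} $B_{r_k/2}(x_k)\subset\OO$. We then put $U_k=U=B_{1/2}$ and $T_k=T=\emptyset$.

In the \emph{boundary case} we rotate the axes so that $\nu(x_*)=-e_3$. Then $\OO_{r_k}(x_k)$ becomes $U_k=B_1\cap\{y_3>b_k(y')\}$, where $b_k$ tends in $C^3$ to a constant $b_*\in[-\frac12,0]$. Let $T_k=B_1\cap\partial U_k$, with outer normal $\nu_k(y')$, and let $U,T$ be the corresponding sets for $b_*$. We say that we are \emph{at the bed} or \emph{at the surface} according as $x_*\in\Gb$ or $x_*\in\Gamma_a$.

Convergence of functions on $U_k$ is understood on compact subsets of $U\cup T$, after the vertical shear that flattens $T_k$. The sets $U_k$ are star-shaped with respect to a fixed ball, so their Korn, Sobolev, trace and Bogovski\u\i\ constants are uniform. A \emph{test field} is a $\varphi\in W^{1,q}(U_k)^3$ that vanishes near $\partial U_k\setminus T_k$ and, at the bed, is tangent to $T_k$. We fix $0\le\chi\in C_c^\infty(B_{1/2})$ with $\chi=1$ on $B_{1/3}$, and write $\Sigma^D$ for the trace-free part of a matrix $\Sigma$.

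\begin{lemma}\label{lem:compact}
Let $v_k$ be divergence-free and bounded in $W^{1,q}(U_k)$, with $v_k\rightharpoonup v$. At the bed, suppose that $v_k\cdot\nu_k|_{T_k}$ converges in $C^1$. Suppose that symmetric fields $\Sigma_k\in L^{q'}(U_k)$ satisfy
\begin{equation}\label{eq:scaled}
\int_{U_k}\Sigma_k:D\varphi+\int_{T_k}(m_kv_k+h_k)\cdot\varphi=\int_{U_k}f_k\cdot\varphi
\end{equation}
for all test fields with $m_k|\varphi|^2\in L^1(T_k)$. Here $m_k\ge0$ and $f_k$ tend to zero uniformly, $m_k|v_k|^2\in L^1(T_k)$, and $h_k$ is bounded in $L^{q'}(T_k)$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\Sigma_k$ is bounded in $L^2$ and $v\in C^1(U\cup T)$;
\item $\Sigma_k$ is bounded in $L^{q'}$ and $m_k=0$.
\end{enumerate}
Then there are fields $\hat v_k\to v$, in $C^1$ in case (a) and in $W^{1,q}$ in case (b), such that
\[
\limsup_{k\to\infty}\int_{U_k}\chi\,\Sigma_k^D:D(v_k-\hat v_k)\le0.
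\]
\end{lemma}

\begin{proof}
Let $\tilde v_k$ be $v$ transported by the shear. Away from the bed take $\hat v_k=\tilde v_k$. At the bed let $a_k(y')=v_k\cdot\nu_k|_{T_k}$, with limit $a=-v_3|_T$, and take
\[
\hat v_k=\tilde v_k+\big(a_k-a-\tilde v_k\cdot(e_3+\nu_k)\big)\nu_k.
\]
Then $\hat v_k\cdot\nu_k=a_k$ on $T_k$. In all cases we may insert $\varphi=\chi(v_k-\hat v_k)$ in \eqref{eq:scaled}. Since $q>6/5$, the difference $v_k-\hat v_k$ tends to zero in $L^2$, and its trace tends to zero in $L^q$. So the terms containing $\nabla\chi$, $h_k$ and $f_k$ tend to zero. Moreover $m_kv_k\cdot(v_k-\hat v_k)\ge-\frac14m_k|\hat v_k|^2$, which tends to zero uniformly. Finally, the trace of $\Sigma_k$ is paired with $\nabla\cdot\hat v_k$, which tends to zero uniformly in case (a) and in $L^q$ in case (b).
\end{proof}

\subsection{A regularity criterion}
Let $\Phi(t)=(1+t)^{q-2}t^2\simeq\min\{t^2,t^q\}$. For a divergence-free affine field $\ell$, put $\lambda=1+|D\ell|$ and $|\ell|_x=|\ell(x)|+|\nabla\ell|$, and define the excess
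\[
\EE(x,r,\ell)=\fint_{\OO_r(x)}\Big[\Phi\Big(\frac{|Du-D\ell|}\lambda\Big)+\frac{|u-\ell|^2}{\lambda^2r^2}\Big]+r^{1/2}.
\]

\begin{lemma}\label{lem:decay}
Let $K\subset\OO^*$ be compact. There are $\tau\in(0,\frac14)$ and $\delta_0,C_*>0$, depending on $K$ and $M$, with the following property. If $x\in K$, $\EE(x,r,\ell)\le\delta_0$ and $|\ell|_x\le r^{-1/2}$, then some divergence-free affine $\ell'$ satisfies
\[
\EE(x,\tau r,\ell')\le\tfrac12\EE(x,r,\ell),\qquad|\ell'-\ell|_x\le C_*\lambda\,\EE(x,r,\ell)^{1/2}.
\]
\end{lemma}

\begin{proof}
The constants $\tau$ and $C_*$ are fixed at the end, independently of the sequence below. If no $\delta_0$ works, there are counterexamples $(\theta_k,x_k,r_k,\ell_k)$ with excess $\delta_k^2\to0$. We pass to subsequences freely, and drop the index from $u,\sigma,\beta,r,\ell,\lambda,\delta$. Note that $r^{1/2}\le\delta^2$ and $\lambda\le2r^{-1/2}$. Put
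\[
v_k(y)=\frac{(u-\ell)(x_k+ry)}{\lambda r\delta},\qquad\Sigma_k(y)=\frac{\sigma(x_k+ry)-\sigma_k^0}{\lambda^{q-1}\delta},\qquad\sigma_k^0=\eta(x_k)S(D\ell)-\bar p_kI,
\]
where $\bar p_k$ is the mean of the pressure over $U_k$. Then \eqref{eq:scaled} holds with $f_k=r\rho g/(\lambda^{q-1}\delta)\to0$. At the surface, $m_k=0$ and $h_k=\sigma_k^0\nu_k/(\lambda^{q-1}\delta)$. At the bed,
\[
m_k=\beta r\lambda^{2-q}\le Cr^{1/2},\qquad h_k=\frac{(\beta\ell+\eta(x_k)S(D\ell)\nu_k)_{\tan}}{\lambda^{q-1}\delta}.
\]

\emph{Step 1: interior bounds.} We have $\int\Phi(\delta|Dv_k|)\le C\delta^2$ and $\|v_k\|_{L^2}\le C$. Hence $v_k$ is bounded in $W^{1,q}$, and $Dv_k$ is bounded in $L^2$ outside the set $\{\delta|Dv_k|>1\}$, whose measure is $O(\delta^2)$. By Korn's inequality the weak limit $v$ satisfies $\|v\|_{H^1(U)}\le C$.

Put $\epsilon_k=\epsilon/\lambda$ and $E_k=D\ell/\lambda$. Then $\epsilon_k+|E_k|\simeq1$, and we may assume $(\epsilon_k,E_k)\to(\epsilon_*,E_*)$. By homogeneity,
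\begin{equation}\label{eq:SigmaD}
\Sigma_k^D=\delta^{-1}\big[\eta(x_k+ry)S_{\epsilon_k}(E_k+\delta Dv_k)-\eta(x_k)S_{\epsilon_k}(E_k)\big].
\end{equation}
By \eqref{eq:mono} and Taylor's formula,
\[
|S_{\epsilon_k}(E_k+Z)-S_{\epsilon_k}(E_k)|^2+|S_{\epsilon_k}(E_k+Z)-S_{\epsilon_k}(E_k)-S_{\epsilon_k}'(E_k)Z|\le C\Phi(|Z|).
\]
So $\Sigma_k^D$ is bounded in $L^2$ and converges weakly to $\mathbb ADv$, where $\mathbb A=\eta(x_*)S'_{\epsilon_*}(E_*)$. The ellipticity constants of $\mathbb A$ do not depend on the sequence. The trace of $\Sigma_k$ has mean zero and $\nabla\cdot\Sigma_k=-f_k$. Hence Bogovski\u\i's operator gives $\|\Sigma_k\|_{L^2}\le C$.

\emph{Step 2: boundary data.} At the bed, $\osc h_k\le Cr\cdot r^{-1/2}/\delta\le C\delta$. At the surface we use $|\sigma_k^0|\le C(\lambda^{q-1}+|\sigma_k^0\nu_k|)$ to get $\osc h_k\le C\delta+Cr\sup|h_k|$. Test \eqref{eq:scaled} with one value of $h_k$ times a fixed cutoff equal to $1$ on $B_{3/4}$, projected onto $\nu_k^\perp$ if we are at the bed. This gives $\sup|h_k|\le C+C\osc h_k$. Hence $h_k$ converges uniformly to a constant of size at most $C$.

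At the bed, $v_k\cdot\nu_k=-\ell\cdot\nu_k/(\lambda r\delta)$ on $T_k$. This function of $y'$ is bounded in $L^q$, and its second derivatives are $O(r|\ell|_{x_k}/\delta)=O(\delta)$. It therefore converges in $C^2$ to an affine function of size at most $C$.

Thus $v$ solves a linear Stokes system with constant coefficients, and its boundary data on $T$ are constant or affine. By the linear theory, $v$ is smooth in $U\cup T$ and $\|v\|_{C^2(U\cap B_{1/4})}\le C_0$, with $C_0$ independent of the sequence.

\emph{Step 3: strong convergence.} Apply Lemma \ref{lem:compact}(a). The expression \eqref{eq:SigmaD} with $\hat v_k$ in place of $v_k$ converges uniformly on $\supp\chi$, while $D(v_k-\hat v_k)\rightharpoonup0$. Subtracting this expression from $\Sigma_k^D$ and using \eqref{eq:mono}, we get
\[
\delta^{-2}\int_{U_k}\chi\,\Phi\big(\delta|D(v_k-\hat v_k)|\big)\to0.
\]
Let $L$ be the first-order Taylor polynomial of $v$ at $0$, and define $\ell'$ by $(\ell'-\ell)(x_k+ry)=\lambda r\delta L(y)$. Then $|\ell'-\ell|_{x_k}\le C_*\lambda\delta$ with $C_*=C_*(C_0)$, and $(1+|D\ell'|)/\lambda\to1$. Since also $v_k\to v$ in $L^2$,
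\[
\limsup_{k\to\infty}\delta^{-2}\EE(x_k,\tau r,\ell')\le C_1\tau^2+\tau^{1/2},\qquad C_1=C_1(C_0).
\]
Choosing $\tau$ so that the right side is less than $\frac12$ gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:criterion}
For each $x_0\in\OO^*$ there are $\delta_1,\gamma>0$, depending on $x_0$ and $M$, with the following property. If $\EE(x_0,2r,\ell)<\delta_1$ and $|\ell|_{x_0}\le(2r)^{-1/2}$, then the norm of $(u,p)$ in $(C^{1,\gamma}\times C^{0,\gamma})(\overline{\OO_{r/2}(x_0)})$ is at most $C(x_0,r,M)$.
\end{lemma}

\begin{proof}
Let $K$ be a compact neighbourhood of $x_0$ in $\OO^*$. If $\delta_1$ is small, then so is $r$, and Lemma \ref{lem:decay} applies to $(x,r,\ell)$ for every $x\in\overline\OO\cap B_r(x_0)$. We iterate it with $r_j=\tau^jr$. The side condition persists, because
\[
|\ell_{j+1}|_x\le|\ell_j|_x+C\delta_1^{1/2}\lambda_j\le2r_j^{-1/2}\le r_{j+1}^{-1/2}.
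\]
Also $\lambda_{j+1}\le(1+C2^{-j/2})\lambda_j$, so $\lambda_j\le Cr^{-1/2}$. With $\tau^{2\gamma}=\frac12$ we obtain $\fint_{\OO_{r_j}(x)}|u-\ell_j|^2\le C(r)r_j^{2+2\gamma}$. Campanato's criterion gives the bound for $u$.

Since $\nabla p=\nabla\cdot(\eta S(Du))+\rho g$, Bogovski\u\i's operator bounds the mean square oscillation of $p$ on $\OO_s(x)$ by a multiple of that of $\eta S(Du)$, plus $Cs^2$. Campanato's criterion and Lemma \ref{lem:forward}(i) give the bound for $p$.
\end{proof}

\subsection{The singular set}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
At a regular point, the hypotheses of Lemma \ref{lem:criterion} hold for small $r$, with $\ell$ the Taylor polynomial of $u$. For fixed $r$ and $\ell$, the excess is continuous in $u\in W^{1,q}$. This proves the H\"older regularity in (i) and, by a covering argument, part (ii).

It remains to bound the singular set. Choose countably many fields $\xi$ as in Lemma \ref{lem:tangential}, which span $\R^3$ at every point of $\OO$ and the tangent plane at every point of $\Gamma_a\cup\Gb$. By that lemma and \cite[Section 2.4.3]{EG92}, $\mathcal H^1$-almost every $x_0\in\OO^*$ satisfies
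\begin{equation}\label{eq:density}
\frac1r\int_{\OO_r(x_0)}|\partial_\xi V(Du)|^2\to0\quad\text{for all these }\xi,\qquad\frac1r\int_{\Gb\cap B_r(x_0)}|\nabla_{\tan}u|^2\to0
\end{equation}
as $r\to0$. We show that every such point is regular. Put
\[
\Lambda(r)=1+\Big(\fint_{\OO_r(x_0)}|Du|^q\Big)^{1/q}.
\]
By Korn's inequality there are rigid motions $R_r$ such that the fields
\[
v_r(y)=\frac{(u-R_r)(x_0+ry)}{r\Lambda(r)}
\]
are bounded in $W^{1,q}$ on the rescaled sets $\OO_r(x_0)$.

\emph{Step 1: compactness.} Take any sequence $r_k\to0$ and use Section \ref{sub:blowup} with $x_k=x_0$. Write $v_k=v_{r_k}$, $\Lambda_k=\Lambda(r_k)$ and $\epsilon_k=\epsilon/\Lambda_k$. Along a subsequence, $v_k\rightharpoonup v$ and $\epsilon_k\to\epsilon_*\ge0$. Put
\[
\Sigma_k(y)=\Lambda_k^{1-q}\big(\sigma(x_0+r_ky)+\bar p_kI\big),\qquad\text{so that}\quad\Sigma_k^D=\eta(x_0+r_ky)S_{\epsilon_k}(Dv_k),
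\]
where $\bar p_k$ is again the mean pressure. By Bogovski\u\i's operator, $\Sigma_k$ is bounded in $L^{q'}$. We verify the other hypotheses of Lemma \ref{lem:compact}(b), with $f_k=r_k\Lambda_k^{1-q}\rho g$. At the surface, $h_k=-\Lambda_k^{1-q}\bar p_k\nu_k$, and this is bounded by the testing argument in Step 2 of Lemma \ref{lem:decay}.

At the bed, $h_k=\Lambda_k^{1-q}\beta u$. Let $\bar u_r$ be the mean of $u$ over $\Gb\cap B_r(x_0)$. By \eqref{eq:density} and the two-dimensional Sobolev--Poincar\'e inequality,
\[
\Big(\fint_{\Gb\cap B_r(x_0)}|u-\bar u_r|^{q'}\Big)^{1/q'}\le Cr^{1/2}.
\]
Summing over dyadic radii shows that $\bar u_r$ is bounded, so $h_k$ is bounded in $L^{q'}(T_k)$. By truncation of $\varphi$, \eqref{eq:scaled} then holds for all test fields. The same estimate and the trace inequality for $v_r$ give $\fint_{\Gb\cap B_r(x_0)}|R_r-\bar u_r|\le C(r\Lambda(r)+r^{1/2})$. A rigid motion is controlled by its values on a disc, so $|R_r|_{x_0}\le C(\Lambda(r)+r^{-1/2})$. Therefore the second derivatives of $v_k\cdot\nu_k=-R_{r_k}\cdot\nu_k/(r_k\Lambda_k)$ on $T_k$ are $O(r_k^{1/2})$, and a subsequence converges in $C^2$.

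Lemma \ref{lem:compact}(b) now applies. Since $S_{\epsilon_k}(D\hat v_k)$ converges strongly in $L^{q'}$, it follows from \eqref{eq:mono} and \eqref{eq:holder} that
\begin{equation}\label{eq:strong}
Dv_k\to Dv\quad\text{in }L^q(U'),\qquad U'=U\cap B_{1/4}.
\end{equation}
In particular $\nabla\cdot S_{\epsilon_*}(Dv)=\nabla\pi$ in $U'$ for some $\pi$.

\emph{Step 2: the limits.} We have $V_{\epsilon_k}(Dv_k)(y)=\Lambda_k^{-q/2}V(Du)(x_0+r_ky)$. By \eqref{eq:density} and \eqref{eq:strong}, $V_{\epsilon_*}(Dv)$ does not depend on $y_1,y_2$. Hence $Dv=E(y_3)$ in $U'$. Put $H=S_{\epsilon_*}(E)$, and let $i,j$ range over $\{1,2\}$.

Since $D(\partial_iv)=0$, the fields $\partial_iv$ are affine, and so are the entries $E_{ij}$. Since $\nabla\pi=\partial_3He_3$ depends only on $y_3$, each $\partial_i\pi$ is constant, so the entries $H_{i3}$ are affine. The coefficients of $E_{ij}$ and $H_{i3}$ are bounded independently of the sequence, because $\|E\|_{L^q(U')}\le C$. As $E$ is trace-free,
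\begin{equation}\label{eq:Ebound}
|E|\le C\sum_{i,j}|E_{ij}|+C(\epsilon_*+|E|)^{2-q}\sum_i|H_{i3}|.
\end{equation}
Since $2-q<1$, this gives $|E|\le C_2$, with $C_2$ independent of the sequence.

By \eqref{eq:mono}, the map $E\mapsto(E_{ij},H_{i3})$ is injective on trace-free symmetric matrices. Its restriction to a compact set therefore has a continuous inverse, so $E$ is continuous. Together with the formula $\partial_3v_i=2E_{i3}-\partial_iv_3$, this shows that $v\in C^1(\overline{U'})$. Finally, if $E(0)=0$, then \eqref{eq:Ebound} gives $|E(y_3)|\le C|y_3|$.

\emph{Step 3: slow growth.} By \eqref{eq:strong} and Step 2, $\limsup_{r\to0}\Lambda(tr)/\Lambda(r)\le C_2+1$ for each fixed $t<\frac14$. Choose $t$ with $t^{-1/4}>C_2+1$ and iterate. This gives $\Lambda(r)\le Cr^{-1/4}$. The bounds on $v_r$ and $v_s$ give $|R_r-R_s|_{x_0}\le C\Lambda(r)$ for $r/2\le s\le r$. Summing over dyadic radii, we obtain $|R_r|_{x_0}\le Cr^{-1/4}$.

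\emph{Step 4: a nondegenerate scale.} Since $\Lambda\ge1$, the function $r^{-1/2}\Lambda(r)$ attains its minimum over $(0,1/k]$ at some $r_k$. Then
\[
\Lambda(tr_k)\ge t^{1/2}\Lambda(r_k)\qquad\text{for }0<t\le1.
\]
Apply Steps 1 and 2 to this sequence. If $\epsilon_*=0$ and $E(0)=0$, then $\Lambda_k\to\infty$, and the last inequality becomes $Ct\ge t^{1/2}$ in the limit. This is false for small $t$. Hence $\epsilon_*+|E(0)|>0$.

Let $L$ be the first-order Taylor polynomial of $v$ at $0$, and define $\ell_k$ by $(\ell_k-R_{r_k})(x_0+r_ky)=r_k\Lambda_kL(y)$. Then $1+|D\ell_k|\ge c\Lambda_k$ for large $k$, and $|\ell_k|_{x_0}\le Cr_k^{-1/4}$ by Step 3. Using $\Phi(s)\le s^q$, we find
\[
\limsup_{k\to\infty}\EE(x_0,tr_k,\ell_k)\le C\fint_{U\cap B_t}\big(|E-E(0)|^q+t^{-2}|v-L|^2\big).
\]
The right side tends to zero with $t$, because $v\in C^1(\overline{U'})$. For small $t$ and then large $k$, Lemma \ref{lem:criterion} shows that $x_0$ is regular.
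\end{proof}

\section{Unique continuation}\label{app:unique}

\subsection{The Cauchy problem}\label{sub:CK}
Suppose that near $x_0$, in suitable axes, the boundary is the analytic graph $x_3=b(x')$. Use the coordinates $y=(x',x_3-b(x'))$ and put
\[
\mathbf n=(-\nabla b,1),\qquad w_i=\partial_{y_i}u\quad(i=1,2),\qquad a=\partial_{y_3}u,\qquad\mathbf t=\sigma\mathbf n.
\]
Then $\nabla u=w_1\otimes e_1+w_2\otimes e_2+a\otimes\mathbf n$.

The relations $\operatorname{tr}\nabla u=0$ and $\sigma\mathbf n=\mathbf t$ determine the real pair $(a,p)$ uniquely from $(w,\mathbf t)$. Indeed, two solutions with strain rates $E,E'$ satisfy $(a-a')\cdot\mathbf n=0$, and hence
\[
0=(a-a')\cdot(\sigma-\sigma')\mathbf n=\eta\,(S(E)-S(E')):(E-E').
\]
By \eqref{eq:mono}, $E=E'$. Thus $a=a'$, and then $p=p'$. The same computation shows that the linearised relations are invertible. So $a$, $p$ and $\sigma$ are locally analytic functions of $y'$, $w$, $\mathbf t$ and the value of $\eta$. The equations become
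\begin{equation}\label{eq:CK}
\partial_{y_3}u=a,\qquad\partial_{y_3}w_i=\partial_{y_i}a,\qquad\partial_{y_3}\mathbf t=-\sum_{i=1}^2\partial_{y_i}(\sigma e_i)-\rho g.
\end{equation}
This is a first-order quasilinear system in Cauchy--Kovalevskaya form for $Z=(u,w,\mathbf t)$, and it preserves the relations $w_i=\partial_{y_i}u$.

We use the Cauchy--Kovalevskaya theorem in the form given by the method of majorants. Let the Cauchy data and the coefficients range over a small ball around given ones, in the supremum norm on a complex neighbourhood of $x_0$. Then the unique analytic solution exists on a fixed complex neighbourhood, obeys a fixed bound, and depends holomorphically on the data.

\subsection{Uniform analyticity}

\begin{lemma}\label{lem:analytic}
Consider a family of weak solutions of the field equations in \eqref{eq:model}--\eqref{eq:glen}, bounded in $C^{1,\gamma}\times C^{0,\gamma}$, in one of two settings:
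\begin{enumerate}[label=(\alph*)]
\item a fixed ball centred at $x_0$;
\item a fixed set $\OO_r(x_0)$, with the boundary conditions of \eqref{eq:model}, where $x_0\in\Gamma_a$, or $x_0\in\Gb$ and $\Gb$ is analytic.
\end{enumerate}
The coefficients $\eta$, $\rho g$ and (at the bed) $\beta$ may vary in the family. Assume that they are holomorphic and uniformly bounded in a fixed complex neighbourhood of $x_0$, and that $\eta,\beta\ge c$ at real points. Then all the pairs $(u,p)$ extend holomorphically to one complex neighbourhood of $x_0$, with a uniform bound.
\end{lemma}

\begin{proof}
By the linear theory the family is bounded in every $C^m$ near $x_0$. Arguing by contradiction and compactness, it suffices to prove the claim for all large $k$ along a sequence $(u_k,p_k)$ that converges smoothly near $x_0$, and whose coefficients converge uniformly in a complex neighbourhood.

\emph{Step 1: the parameter trick.} Choose a small smooth subdomain $G$ that coincides with the given domain in a ball $B_{2s}(x_0)$. Choose a smooth $\zeta\ge0$ that vanishes in $B_s(x_0)$ but not identically on $\partial G$. Away from the bed, put
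\[
\mathcal N(u,p)=\big(\nabla\cdot\sigma+\rho g,\ \nabla\cdot u,\ (\sigma\nu+\zeta u)|_{\partial G}\big).
\]
At the bed, put
\[
\mathcal N(u,p)=\Big(\nabla\cdot\sigma+\rho g,\ \nabla\cdot u+\int_G\zeta p,\ u\cdot\nu|_{\partial G},\ (\sigma\nu+\beta u)_{\tan}|_{\partial G}\Big).
\]
The derivative of $\mathcal N$ at the limit of the sequence is an isomorphism from $(C^{2,\gamma}\times C^{1,\gamma})(\overline G)$ onto the corresponding product of H\"older spaces. This follows from Korn's inequality, the Lax--Milgram lemma and the linear theory. The term $\zeta u$ removes rigid motions, and the term $\int_G\zeta p$ removes constant pressures and the flux condition.

Let $\Psi_z$ be the map $y\mapsto y+\psi(y)z$, where $\psi$ is a cutoff equal to $1$ near $x_0$ and supported in $B_s(x_0)$. In case (a), $y=x$ and $z\in\R^3$. In case (b), $y$ are the flattened coordinates and $z\in\R^2\times\{0\}$. For small $z$ this is a diffeomorphism of $\overline G$. Define
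\[
\mathcal N_z(v,\pi)=\big[\mathcal N(v\circ\Psi_z^{-1},\pi\circ\Psi_z^{-1})\big]\circ\Psi_z,
\]
where at the bed the last component is projected back onto the tangent plane at the original point. By the chain rule, $z$ enters only through derivatives of $\Psi_z$ and through $\eta$, $\beta$ and $\nu$ composed with $\Psi_z$. Read $|E|^2$ as $E:E$ for complex matrices. Since $\epsilon>0$, the map $\mathcal N_z(v,\pi)$ is then holomorphic near the limit, jointly in $(v,\pi)$, in $z$ and in the coefficients.

Each component of $\mathcal N(u_k,p_k)$ is constant in $B_s(x_0)$. Hence, for real $z$,
\[
\mathcal N_z(u_k\circ\Psi_z,p_k\circ\Psi_z)=\mathcal N(u_k,p_k).
\]
For large $k$ and small $z$, all arguments in this equation are close to their limits. The holomorphic implicit function theorem and its uniqueness assertion show that $z\mapsto(u_k,p_k)\circ\Psi_z$ extends holomorphically to a fixed complex ball, with a fixed bound in $C^{2,\gamma}\times C^{1,\gamma}$. Evaluation at $x_0$ proves case (a). In case (b) it shows that the Cauchy data $(u_k,w_k,\mathbf t_k)$ are holomorphic and uniformly bounded in a fixed complex neighbourhood of $x_0$ in the surface.

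\emph{Step 2: crossing the boundary.} By Vitali's theorem these Cauchy data converge on a smaller complex neighbourhood. For large $k$, Section \ref{sub:CK} gives uniformly bounded analytic solutions of \eqref{eq:CK} with these data. Use them to extend $(u_k,p_k)$ to the exterior side of the boundary. The values of $u$, $\nabla u$ and $p$ match across the boundary. So the extended pairs are weak solutions in a fixed ball, bounded in $C^{1,\gamma}\times C^{0,\gamma}$, and case (a) applies.
\end{proof}

We recall that removing a relatively closed $\mathcal H^1$-null set from a connected open subset of $\R^2$ or $\R^3$ leaves a connected set.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Assume (i), and let $\Sing_1,\Sing_2$ be the two singular sets. By Theorem \ref{thm:partial}, the set in (i) has a density point $x_0$ that is regular for both flows. By Lemma \ref{lem:analytic}, both flows are analytic across $\Gamma$ near $x_0$. Their velocities therefore agree on a neighbourhood of $x_0$ in $\Gamma$, and both tractions vanish there. By Section \ref{sub:CK} they solve the same Cauchy problem, so $(u_1,p_1)=(u_2,p_2)$ near $x_0$. Both pairs are analytic in $\OO\setminus(\Sing_1\cup\Sing_2)$, which is connected and has full measure. Hence they agree in $\OO$. Subtracting the two identities \eqref{eq:weak} gives $\beta_1u_1=\beta_2u_2$, which proves (ii).

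Clearly (ii) implies (iii). If (iii) holds, then $(u_1,p_1)$ is also a weak solution for $\beta_2$, and Lemma \ref{lem:forward}(i) gives (i).
\end{proof}

\section{Stagnant patches}\label{app:stagnant}

Call a nonempty set $\Gb\cap B$ a \emph{rational patch} if the ball $B$ has rational centre and radius. For each rational disc compactly contained in $\Omega$, fix a \emph{bump}: a function $0\le\psi\in C^\infty(\T^2)$ that is positive exactly on this disc. Both families are countable.

\begin{lemma}\label{lem:wake}
Let Assumption \ref{ass:slide} hold and let $\theta\in\ZZ$. There are a rational patch $\omega'$, a bump $\psi$ and $m\in\mathbb N$ such that
\begin{equation}\label{eq:wake}
u_\theta=0\text{ on }\omega',\qquad u_{\theta+s\psi}\not\equiv0\text{ on }\omega'\quad\text{for all }0<|s|\le1/m.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the edge of the patch.} Write $u=u_\theta$ and $\beta=\beta(\theta)$. Let $\omega\ne\emptyset$ be the largest open subset of $\Gb$ on which $u=0$. By Theorem \ref{thm:partial}, the set $\Gb\setminus\Sing(\theta)$ is connected and meets $\omega$. By Assumption \ref{ass:slide} it is not contained in $\omega$. Hence $\omega$ has a regular boundary point $x_0\in\Gb$.

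At a regular point of $\omega$ we have $\nabla u=a\otimes\nu$ with $a\cdot\nu=0$. The friction law gives $(Du\,\nu)_{\tan}=0$ there, so $a=0$. By continuity, $Du(x_0)=0$.

Take $z_k\in\omega$ with $z_k\to x_0$, and put $r_k=\operatorname{dist}(z_k,\Gb\setminus\omega)\to0$. Choose a rational patch $\omega_k$ with $\Gb\cap B_{r_k/2}(z_k)\subset\omega_k\subset\omega$. By the maximality of $\omega$ there is $x_k\in\Gb\cap B_{2r_k}(z_k)$ with $u(x_k)\ne0$. Along a subsequence, $u(x_k)/|u(x_k)|$ tends to a unit vector $e$ tangent to the bed at $x_0$. Choose bumps $\psi_k$ supported so close to $x_k$ that, as functions on the bed,
\begin{equation}\label{eq:direction}
\supp\psi_k\subset B_{3r_k}(z_k)\cap\{u\ne0\},\qquad\sup_{\supp\psi_k}\Big|\frac u{|u|}-e\Big|\to0.
\end{equation}

Suppose that the lemma fails. Then there are $s_k\ne0$ with $\|s_k\psi_k\|_{C^1}\to0$ such that $u_k:=u_{\theta+s_k\psi_k}$ vanishes on $\omega_k$. Put $\beta_k=\beta(\theta+s_k\psi_k)$. By Lemma \ref{lem:forward}(ii) and Theorem \ref{thm:partial}(ii), on a fixed set $G=\OO_s(x_0)$ the fields $u_k$ are bounded in $C^{1,\gamma}$ and converge to $u$ in $C^1$.

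\emph{Step 2: duality.} Put
\[
\mathbb A_k=\eta\int_0^1S'\big(Du+t(Du_k-Du)\big)\,dt,\qquad Q_k(v,\varphi)=\int_\OO\mathbb A_kDv:D\varphi+\int_{\Gb}\beta_kv\cdot\varphi.
\]
The tensor $\mathbb A_k$ is symmetric, and $c(1+|Du|+|Du_k|)^{q-2}\le\mathbb A_k\le C$. As in \eqref{eq:holder}, this gives $\|v\|^2\le CQ_k(v,v)$ on $\mathcal X$. Hence $\mathcal X_k=\{v\in\mathcal X:Q_k(v,v)<\infty\}$ is a Hilbert space with inner product $Q_k$. By \eqref{eq:weak}, $u_k-u\in\mathcal X_k$ and
\[
Q_k(u_k-u,\varphi)=-\int_{\Gb}(\beta_k-\beta)u\cdot\varphi\qquad\text{for all }\varphi\in\mathcal X_k.
\]
With $\chi$ as in Section \ref{sub:blowup}, let $w_k\in\mathcal X_k$ solve
\begin{equation}\label{eq:adjoint}
Q_k(w_k,\varphi)=\int_{\Gb}\chi\Big(\frac{x-z_k}{r_k}\Big)\,e\cdot\varphi\qquad\text{for all }\varphi\in\mathcal X_k.
\end{equation}
The right side vanishes for $\varphi=u_k-u$, because both flows vanish on $\omega_k$. Therefore
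\begin{equation}\label{eq:orthogonal}
\int_{\Gb}(\beta_k-\beta)\,u\cdot w_k=0.
\end{equation}

\emph{Step 3: positivity.} On $G$ the tensors $\mathbb A_k$ are uniformly positive and bounded in $C^{0,\gamma}$. Take $\varphi=w_k$ in \eqref{eq:adjoint}, and use the trace embedding of $H^1(G)$ into $L^4(\partial G)$. This gives $\|w_k\|_{H^1(G)}\le Cr_k^{3/2}$. Hence the fields $W_k(y)=r_k^{-1}w_k(z_k+r_ky)$ satisfy
\[
\|\nabla W_k\|_{L^2}+\|W_k\|_{L^6}\le C
\]
on the rescaled copies of $G$. These converge to a half-space, which we take to be $\R^3_+$.

The fields $W_k$ solve linear slip problems with friction coefficient $r_k\beta_k\to0$ and tangential traction $\chi e_{\tan}$. By the linear theory they are locally bounded in $C^{1,\gamma}$ up to the boundary, so a subsequence converges locally uniformly to some $W$. Since $Du(x_0)=0$, the rescaled tensors converge to $\eta_0$ times the identity, where $\eta_0=\eta(x_0)\epsilon^{q-2}$. Thus $W\in L^6(\R^3_+)$ is divergence-free and tangent to the boundary, and
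\[
\eta_0\int_{\R^3_+}DW:D\varphi=\int_{\{y_3=0\}}\chi\,e\cdot\varphi
\]
for all smooth, compactly supported, divergence-free tangential fields $\varphi$. Such fields are transported to the curved domains by the Piola transform of the flattening shear.

Reflect $W_1,W_2$ evenly and $W_3$ oddly. We obtain an $L^6$ solution of the Newtonian Stokes system in $\R^3$, whose force is $2\chi e$ times the area measure on $\{y_3=0\}$. By Liouville's theorem it is the Stokeslet potential of this force. Hence, for every $y$,
\[
W(y)\cdot e=c\int_{\{z_3=0\}}\chi(z)\Big(\frac1{|y-z|}+\frac{((y-z)\cdot e)^2}{|y-z|^3}\Big)\,dz'>0.
\]
By \eqref{eq:direction}, it follows that $u\cdot w_k>0$ on $\supp\psi_k$ for large $k$. But $\beta_k-\beta$ is supported there, has one sign, and is not identically zero. This contradicts \eqref{eq:orthogonal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stagnant}]
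By Lemma \ref{lem:forward}(ii), the set $\{\theta:u_\theta=0\text{ on }\omega'\}$ is closed for each rational patch $\omega'$, and $\ZZ$ is the countable union of these sets. Let $\ZZ_{\omega',\psi,m}$ be the set of $\theta$ satisfying \eqref{eq:wake}. It is Borel, because the second condition is open when $s$ is restricted to $1/l\le|s|\le1/m$. By Lemma \ref{lem:wake}, countably many such sets cover $\ZZ$.

We now use a standard argument for Gaussian null sets, compare \cite{Phelps}. The translates $\ZZ_{\omega',\psi,m}+s\psi$, $0\le s\le1/m$, are pairwise disjoint. By the Cameron--Martin theorem, if one of them had positive measure, then all of them would. This is impossible for uncountably many disjoint sets, so $\ZZ$ is null.

The Mat\'ern measure of order $\alpha+2$ has full support in $H^\alpha(\T^2)$. So each of the closed sets above has empty interior in $H^\alpha(\T^2)$, and Baire's theorem gives the second assertion. The last assertion follows from Theorem \ref{thm:unique}, since $\Gsl(\theta_0)$ is open and dense.
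\end{proof}

\section{Conditional stability estimates}\label{app:stability}

We use the following standard form of the two-constants theorem. Let $G\subset\mathbb C^m$ be open and connected, $K\subset G$ compact, and $I\Subset G\cap\R^m$ a ball. There are $C>0$ and $\mu\in(0,1)$ such that every bounded holomorphic $F$ on $G$ satisfies
\begin{equation}\label{eq:twoconst}
\sup_K|F|\le C\|F\|_{L^2(I)}^\mu\sup_G|F|^{1-\mu}.
\end{equation}
Below, $\mu>0$ may decrease from line to line.

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Write $u=u_\theta$, $u_0=u_{\theta_0}$, $\beta=\beta(\theta)$ and $\beta_0=\beta(\theta_0)$. We may assume that $d$ is small, and by Theorem \ref{thm:unique} that $d>0$ in the estimates for the flow.

\emph{Step 1: qualitative convergence.} Let $\theta_k\in\RR_1(M)$ with $d_\GG(\theta_k,\theta_0)\to0$. A subsequence converges uniformly to a continuous $\theta_*$. By Lemma \ref{lem:forward}(ii), the flows converge in $\mathcal X$ to the flow $u_*$ for $\beta(\theta_*)$. Then $u_*=u_0$ on $\Gamma$, so $u_*=u_0$ by Theorem \ref{thm:unique}. If $\theta_0\notin\ZZ$, that theorem also gives $\theta_*=\theta_0$ on $\Gb$. This proves (ii).

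It also shows that $\|u-u_0\|\to0$ as $d\to0$, uniformly over $\RR_1(M)$. So Theorem \ref{thm:partial}(ii) applies on any fixed compact subset of $\OO^*\setminus\Sing(\theta_0)$ once $d$ is small.

\emph{Step 2: entering the ice.} Fix $x_0\in\Gamma\setminus\Sing(\theta_0)$. By Lemma \ref{lem:analytic}, the flows are holomorphic and uniformly bounded near $x_0$. In particular $\|u-u_0\|_{L^2(\Gamma\cap B_s(x_0))}\le Cd$ for a fixed $s$. By \eqref{eq:twoconst} and Cauchy's estimates, the Cauchy data $Z$ and $Z_0$ of Section \ref{sub:CK} differ by at most $Cd^\mu$ on a fixed complex neighbourhood.

The solution of \eqref{eq:CK} with data $Z_0+\zeta(Z-Z_0)$ is therefore holomorphic and bounded for $|\zeta|<cd^{-\mu}$. For $\zeta=0$ and $\zeta=1$ it gives $u_0$ and $u$. By the Schwarz lemma, $|u-u_0|\le Cd^\mu$ in a fixed neighbourhood of $x_0$.

\emph{Step 3: the interior.} Any point of $\OO\setminus\Sing(\theta_0)$ can be joined to this neighbourhood by a path in $\OO\setminus\Sing(\theta_0)$. Cover the path by finitely many balls given by Lemma \ref{lem:analytic}, and apply \eqref{eq:twoconst} in each of them in turn. For every compact $K_1\subset\OO\setminus\Sing(\theta_0)$ we obtain
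\begin{equation}\label{eq:interior}
\sup_{K_1}\big(|u-u_0|+|\nabla(u-u_0)|\big)\le Cd^\mu.
\end{equation}

\emph{Step 4: proof of (i).} For $z\in K$ put $z_t=z-t\nu(z)$. Choose $t_0$ so small that, for $0<t\le2t_0$, the ball $B_t(z_t)$ lies in $\OO$ and in the neighbourhood $K'$ of Theorem \ref{thm:partial}(ii). The pairs
\[
\big(t^{-1}[u(z_t+ty)-u(z_t)],\ p(z_t+ty)\big),\qquad y\in B_1,
\]
are bounded in $C^{1,\gamma}\times C^{0,\gamma}$. They solve the field equations with coefficients $\eta(z_t+ty)$ and $t\rho g$. By Lemma \ref{lem:analytic}(a), the function $F(s)=\nabla(u-u_0)(z_s)$ is holomorphic and uniformly bounded on the discs $|s-t|<c_0t$, $0<t\le t_0$, for some $c_0\in(0,1)$.

Put $t_j=(1-c_0/4)^jt_0$, and let $M_j$ be the supremum of $|F|$ over the real interval $|s-t_j|\le c_0t_j/4$. By \eqref{eq:twoconst} and scaling, $M_{j+1}\le CM_j^{\mu_0}$ with a fixed $\mu_0\in(0,1)$. By \eqref{eq:interior}, $M_0\le Cd^\mu$. Hence $M_j\le Cd^{\mu\mu_0^j}$, that is,
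\[
|F(t)|\le Cd^{\,ct^A}\qquad\text{for }0<t\le t_0,
\]
with some $A>0$. Let $t_*=|\log d|^{-1/(2A)}$. For $t\ge t_*$ the right side is at most $C\exp(-c|\log d|^{1/2})$. For $t\le t_*$ the $C^{1,\gamma}$ bound gives $|F(t)|\le|F(t_*)|+Ct_*^\gamma$. So $|F|\le C|\log d|^{-\mu}$ on $[0,t_0]$. Integrating from $z_{t_0}$ and using \eqref{eq:interior}, we get
\[
\sup_K\big(|u-u_0|+|\nabla(u-u_0)|\big)\le C|\log d|^{-\mu}.
\]
At regular points the friction law holds pointwise, and so
\begin{equation}\label{eq:algebra}
\beta u=-\eta\,(S(Du)\nu)_{\tan},\qquad(\beta-\beta_0)u_0=(\beta u-\beta_0u_0)-\beta(u-u_0).
\end{equation}
Since $S$ is Lipschitz and $|\theta-\theta_0|\le e^M|\beta-\beta_0|$, part (i) follows.

\emph{Step 5: proof of (iii).} By Assumption \ref{ass:slide} there is a point $x_1\in\Gsl(\theta_0)$. By Lemma \ref{lem:analytic}(b), the flows for $\theta\in\RR_2(M)$ with $d$ small are holomorphic and uniformly bounded in a fixed complex ball around $x_1$. This ball contains a real ball compactly contained in $\OO\setminus\Sing(\theta_0)$. By \eqref{eq:twoconst}, the estimate \eqref{eq:interior} therefore holds in a neighbourhood of $x_1$. By \eqref{eq:algebra}, $|\theta-\theta_0|\le Cd^\mu$ on a fixed disc. A last application of \eqref{eq:twoconst}, to $\theta-\theta_0$ on $|\operatorname{Im}z|<1/M$, extends this to the whole torus.
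\end{proof}

\section{Consistency}\label{app:consistency}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $j$, and write $\Pi=\Pi_j$, $\kappa=\kappa_N$ and $L_N(\theta)=e^{\ell_N(\theta)-\ell_N(\theta_0)}$. If $j=2$, choose $\alpha>3$ so large that $a>1/(\alpha+2)$. In both cases $\mathbb H_j$ embeds continuously in $H^\alpha(\T^2)$, and
\begin{equation}\label{eq:slack}
N\kappa^\alpha=o(\kappa^{-2}).
\end{equation}
Let $\mathbb B_1=H^{\alpha'}(\T^2)$ with $2<\alpha'<\alpha-1$, and let $\mathbb B_2$ be the space $\mathbb H_2$ with $r/2$ in place of $r$. Then $\tilde\theta_j\in\mathbb B_j$ almost surely, and every ball of $\mathbb B_j$ lies in some $\RR_j(M)$. Fernique's theorem gives
\begin{equation}\label{eq:tail}
\Pi(\|\theta\|_{\mathbb B_j}>R)\le Ce^{-cR^2\kappa^{-2}},\qquad\int e^{2\|\theta\|_\infty}\,d\Pi\le C.
\end{equation}

\emph{Step 1: the normalising constant.} The unit ball of $H^\alpha(\T^2)$ has metric entropy $O(s^{-2/\alpha})$ at radius $s$ in the supremum norm. By \cite[Theorem 1.2]{LL}, this implies $\Pr(\|\tilde\theta_j\|_\infty\le s)\ge\exp(-Cs^{-2/(\alpha-1)})$ for $s\le1$. Put
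\[
\mathcal A_N=\{\theta:\|\theta-\theta_0\|_\infty\le\kappa^\alpha,\ \|\theta-\theta_0\|_{\mathbb B_j}\le R_0\}.
\]
The set $\mathcal A_N-\theta_0$ is symmetric. For a large fixed $R_0$, the Cameron--Martin theorem and \eqref{eq:tail} give
\[
\Pi(\mathcal A_N)\ge e^{-\frac12\|\theta_0\|_{\mathbb H_j}^2\kappa^{-2}}\big(e^{-C\kappa^{-2}}-Ce^{-cR_0^2\kappa^{-2}}\big)\ge e^{-C_1\kappa^{-2}}.
\]
On $\mathcal A_N$ we have $\|\GG(\theta)-\GG(\theta_0)\|_{L^2}^2\le C\kappa^\alpha$ by Lemma \ref{lem:forward}(iii). Hence, by \eqref{eq:slack},
\[
E_{\theta_0}^N|\log L_N(\theta)|\le CN\kappa^\alpha+C(N\kappa^\alpha)^{1/2}=o(\kappa^{-2})
\]
uniformly on $\mathcal A_N$. Jensen's inequality on $\mathcal A_N$ and Markov's inequality show that, with probability tending to one,
\begin{equation}\label{eq:evidence}
\int L_N\,d\Pi\ge e^{-(C_1+1)\kappa^{-2}}.
\end{equation}

\emph{Step 2: tests.} By \eqref{eq:tail} we can fix $M$ such that $\theta_0\in\RR_j(M)$ and $\Pi(\RR_j(M)^c)\le Ce^{-2(C_1+3)\kappa^{-2}}$. The squared Hellinger distance between the laws of one observation under $\theta$ and $\theta'$ is
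\[
2\fint_\Gamma\Big(1-e^{-|\GG(\theta)-\GG(\theta')|^2/8}\Big)\simeq d_\GG(\theta,\theta')^2.
\]
The set $\RR_1(M)$ has entropy $O(s^{-2})$ in the supremum norm. By Lemma \ref{lem:forward}(iii), $\RR_j(M)$ has Hellinger entropy $O(s^{-4})$. Let $\delta_N=N^{-b}$ with $0<b<\min\{\frac16,\frac12-a\}$. Then $\delta_N^{-4}+\kappa^{-2}=o(N\delta_N^2)$. By \cite[Theorem 7.1]{GGV} there are tests $\varphi_N$ with
\[
E_{\theta_0}^N\varphi_N\to0,\qquad\sup\big\{E_\theta^N(1-\varphi_N):\theta\in\RR_j(M),\ d_\GG(\theta,\theta_0)>\delta_N\big\}\le e^{-cN\delta_N^2}.
\]

\emph{Step 3: contraction.} Put $\Theta_N=\{\theta\in\RR_j(M):d_\GG(\theta,\theta_0)\le\delta_N\}$. By Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{eq:tail},
\begin{align*}
E_{\theta_0}^N\Big[(1-\varphi_N)\int_{\Theta_N^c}e^{\|\theta\|_\infty}L_N\,d\Pi\Big]&=\int_{\Theta_N^c}e^{\|\theta\|_\infty}E_\theta^N(1-\varphi_N)\,d\Pi\\
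&\le Ce^{-cN\delta_N^2}+Ce^{-(C_1+3)\kappa^{-2}}.
\end{align*}
Markov's inequality and \eqref{eq:evidence} give, with probability tending to one,
\[
\int_{\Theta_N^c}e^{\|\theta\|_\infty}\,d\Pi(\theta|D_N)\le e^{-\kappa^{-2}}=e^{-N^{2a}}.
\]
Both $\|\theta-\theta_0\|_\infty$ and $\|\beta(\theta)-\beta(\theta_0)\|_\infty$ are at most $Ce^{\|\theta\|_\infty}$, and $|\beta(\theta)-\beta(\theta_0)|\le e^M|\theta-\theta_0|$ on $\Theta_N$. So on this event, for every $K\subset\Gb$,
\begin{multline*}
\|\mathbb E_j[\theta|D_N]-\theta_0\|_{L^\infty(K)}+\|\mathbb E_j[\beta(\theta)|D_N]-\beta(\theta_0)\|_{L^\infty(K)}\\
\le C\sup_{\theta\in\Theta_N}\|\theta-\theta_0\|_{L^\infty(K)}+Ce^{-N^{2a}}.
\end{multline*}
The three parts of Theorem \ref{thm:stability}, with $d\le N^{-b}$, now give all the assertions.
\end{proof}

\end{document}
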